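\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\MinCut}{\ensuremath{\mathsf{MinCut}}}
\newcommand{\MaxCut}{\ensuremath{\mathsf{MaxCut}}}

\title{Online MinCut: A Short Proof of the Greedy Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we revisit a theorem of Banerjee and Ding: every loopless graph with at least two vertices has an arrival order on which a greedy online algorithm, with a particular rule for ties, finds a minimum cut. We derive it in a few lines from one identity. 1) The proof allows real edge weights and any deterministic rule for ties, so it also covers their theorem on maximum cuts. 2) For nonnegative weights the identity gives their structural theorem on the shape of the order. 3) It also shows that one order can serve all ways of resolving ties.

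Finally we record condensed proofs of their bounds on the deterministic competitive ratio and on the non-stationary regret (counted from the second round).

\medskip
\noindent\textit{Keywords:} online algorithms, mincut, maxcut, greedy order
\end{abstract}

\tableofcontents

\section{Introduction}
The main part of this paper gives a simpler proof of the greedy property of online \MinCut, due to Banerjee and Ding \cite{BD}. Their paper has several independent results. We take this one (Theorems 11 and 12 there) as the main theorem, since it is the result announced in their introduction and the one with the most involved proof. A brief second part treats their competitive and regret bounds. We do not revisit their results on advice, random inputs or submodular functions.

\subsection{Greedy Property}
In the \emph{vertex arrival} model a graph $G$ is presented in some order $v_1,\ldots,v_n$, and each vertex comes with its edges to earlier vertices. An online algorithm must at once commit the new vertex to one side of a cut. The \emph{greedy} algorithm separates $v_1$ from $v_2$ and sends each later vertex to the side to which it has more edges. The theorem of \cite{BD} says that if $G$ is loopless and $n\ge2$, then on some order the output is a minimum cut, provided that ties are settled as follows.

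\medskip
({\bf R}) \ A tied vertex joins the side of its predecessor.
\medskip

The proof in \cite{BD} selects a minimum cut with a smallest side. It first treats the case in which this side is a single vertex. In the other case it finds a special pair of vertices, applies the first case to two contracted graphs, and splices the resulting orders so that they agree with ({\bf R}). A separate extremal argument handles \MaxCut.

Our proof of this theorem needs no special cut, no contraction and no analysis of the tie rule. Take a minimum cut that agrees with the decisions made so far, and compare it with the cut in which all the unrevealed vertices change sides. Either some unrevealed vertex is strictly attracted to its correct side, and we reveal it, or both cuts are minimum, and the next decision cannot be wrong.

\subsection{Competitive and Regret Analysis}
When an adversary chooses the order, an algorithm is called \emph{$c$-competitive} if its cut always has size at most $c\cdot opt(G)+d$. Here $opt(G)$ is the size of a minimum cut, $c$ may depend on $n$, and $d$ is a constant. In the regret model the graph is fixed and its weights change from round to round. The algorithm plays a cut before seeing the weights, and its \emph{regret} in a round is the excess of that cut over the minimum. The proofs in \cite{BD} for these two models are already short. In Section~\ref{sec:bounds} we only condense them, and claim no new idea.

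\section{Results on the Greedy Property}
\subsection{Problem Definition and Notations}
Throughout this section $G=(V,E)$ is a loopless graph with $n\ge2$ vertices and weights $w:E\to\mathbb R$. Parallel edges are allowed, and an unweighted graph has $w\equiv1$. For disjoint $S,T\subseteq V$ let $w(S,T)$ be the total weight of the edges between $S$ and $T$. We drop the braces around single vertices.

A \emph{position} is a pair $(A,B)$ of disjoint nonempty subsets of $V$. A \emph{cut} is a position $(X,Y)$ with $X\cup Y=V$, and its weight is $w(X,Y)$. It \emph{extends} $(A,B)$ if $A\subseteq X$ and $B\subseteq Y$. The greedy algorithm is Algorithm~\ref{alg:greedy}. Its \emph{tie rule} may be any deterministic function of what it has seen and done so far.

\begin{algorithm}[h!]
\caption{The greedy algorithm for \MinCut}
\label{alg:greedy}
\begin{algorithmic}[1]
\STATE {\bf Input:} A weighted graph, in the order $v_1,\ldots,v_n$.
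\STATE {\bf Output:} A cut $(A,B)$.
\STATE $A\leftarrow\{v_1\}$ and $B\leftarrow\{v_2\}$
\FOR{$i=3,\ldots,n$}
\IF{$w(v_i,A)>w(v_i,B)$}
\STATE add $v_i$ to $A$
\ELSIF{$w(v_i,A)<w(v_i,B)$}
\STATE add $v_i$ to $B$
\ELSE
\STATE add $v_i$ to the side named by the tie rule
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Related Work}
The closest work is \cite{BD}, and we know of no other proof of its greedy theorem for \MinCut. The idea of switching all the unrevealed vertices is taken from the \MaxCut\ argument there (Theorem 13), where it is used to find a maximum cut and an order that fit ({\bf R}). The inequalities in Claims 1 and 2 of their \MinCut\ proof are also instances of Lemma~\ref{lem:switch} below. Our contribution is to see that this one move proves the \MinCut\ theorem directly, and that the tie rule and the signs of the weights play no part. Flipping a set of spins to test a ground state is a standard device for Ising models; see for example \cite{NS}.

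The greedy algorithm for \MaxCut\ goes back to Sahni and Gonzalez \cite{SG}. Its behaviour on random orders is studied in \cite{MS,CST}. Caragiannis and Rathi \cite{CR} study the quality of the best greedy order for general optimization problems, under the name \emph{price of serial dictatorship}. Our proofs use none of these results.

\subsection{Greedy Orders for MinCut and MaxCut}
Suppose a cut $(X,Y)$ extends a position $(A,B)$, and let $U=V\setminus(A\cup B)$. The \emph{margin} of $v\in U$ is
$$
g(v)=\begin{cases}
w(v,A)-w(v,B) & \mbox{if } v\in X,\\
w(v,B)-w(v,A) & \mbox{if } v\in Y.
\end{cases}
$$
The \emph{switched cut} $(X',Y')$ is obtained from $(X,Y)$ by moving every vertex of $U$ to the other side. It also extends $(A,B)$; in particular both of its sides are nonempty.

\begin{lemma}\label{lem:switch}
$w(X',Y')-w(X,Y)=\sum_{v\in U}g(v)$.
\end{lemma}

\begin{proof}
Only edges with exactly one end in $U$ enter or leave the cut. For $v\in U\cap X$, the edges from $v$ to $A$ enter and those from $v$ to $B$ leave. For $v\in U\cap Y$ it is the reverse.
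\end{proof}

The next theorem, with nonnegative weights and the rule ({\bf R}), is Theorem 12 of \cite{BD}.

\begin{theorem}\label{thm:main}
For every loopless graph with $n\ge2$ vertices and real weights, and every tie rule, there is an order on which Algorithm~\ref{alg:greedy} outputs a minimum cut.
\end{theorem}

\begin{proof}
We choose the order while running the algorithm, so that some minimum cut $(X,Y)$ always extends the current position $(A,B)$. To start, take $v_1$ and $v_2$ on opposite sides of any minimum cut. Now suppose $U\ne\emptyset$.

If some $v\in U$ has $g(v)>0$, reveal it. The algorithm places it as $(X,Y)$ does. Otherwise Lemma~\ref{lem:switch} gives $w(X',Y')\le w(X,Y)$, so $(X',Y')$ is a minimum cut too. Reveal any $v\in U$. The two cuts put $v$ on different sides, so wherever the algorithm places it, one of them extends the new position.

When $U=\emptyset$ the position is itself a minimum cut.
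\end{proof}

The greedy algorithm for \MaxCut\ is Algorithm~\ref{alg:greedy} with both inequalities reversed.

\begin{corollary}\label{cor:max}
Under the same hypotheses, there is an order on which the greedy algorithm for \MaxCut\ outputs a maximum cut.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the weights $-w$.
\end{proof}

\noindent This contains Theorem 14 of \cite{BD}. It also contains their Theorem 13, whose three conditions say exactly that a maximum cut is the result of a greedy run under ({\bf R}).

\subsection{Structure of the Order}
Theorem 11 of \cite{BD} gives more information for nonnegative weights: after $v_1$, the two sides of the cut may be revealed one after the other. This follows from the same identity.

\begin{theorem}\label{thm:structure}
Let $w\ge0$, and let $(X,Y)$ be a minimum cut with $X$ minimal under inclusion. There is an order $v_1,\ldots,v_n$ of $V$ with the following properties, where $X_i=X\cap\{v_1,\ldots,v_i\}$ and $Y_i=Y\cap\{v_1,\ldots,v_i\}$.\\
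(i) $v_1\in X$ and $Y=\{v_2,\ldots,v_{|Y|+1}\}$.\\
(ii) If $i\ge3$ and $v_i\in Y$, then $w(v_i,Y_{i-1})\ge w(v_i,X_{i-1})$.\\
(iii) If $i\ge3$ and $v_i\in X$, then $w(v_i,X_{i-1})>w(v_i,Y_{i-1})$.
\end{theorem}

\begin{proof}
Take any $v_1\in X$ and $v_2\in Y$. While the listed part $B$ of $Y$ is not all of $Y$, apply Lemma~\ref{lem:switch} to the position $(X,B)$. The margins have a nonnegative sum, so some $y\in Y\setminus B$ has $w(y,B)\ge w(y,X)\ge w(y,v_1)$. List $y$ next.

Then, while the listed part $A$ of $X$ is not all of $X$, apply the lemma to $(A,Y)$. The switched cut $(A,V\setminus A)$ is not minimum, by the choice of $X$. So the margins have a positive sum, and some $x\in X\setminus A$ has $w(x,A)>w(x,Y)$. List $x$ next.
\end{proof}

\noindent In \cite{BD} the inequality in (iii) is asserted to be strict only for $i=|Y|+2$, so Theorem~\ref{thm:structure} contains their statement. This completes the proof of the greedy property in both of its forms.

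The order in Theorem~\ref{thm:main} was allowed to depend on the tie rule. As a supplement we remove this dependence, which also covers random or adversarial ties. By a \emph{run} we mean an execution of Algorithm~\ref{alg:greedy} in which ties are resolved arbitrarily.

\begin{theorem}\label{thm:uniform}
Every loopless graph with $n\ge2$ vertices and real weights has an order on which every run outputs a minimum cut.
\end{theorem}

\begin{proof}
Suppose a minimum cut $(X,Y)$ extends $(A,B)$. We show by induction on $|U|$ that $U$ has an order on which every run from $(A,B)$ ends in a minimum cut. The theorem is the case $|A|=|B|=1$, and there is nothing to prove if $U=\emptyset$.

Let $v\in U$ have the largest margin. The margins have a nonnegative sum, so $g(v)\ge0$. List $v$ first, followed by the order that induction gives when $v$ is placed as in $(X,Y)$. Every run that places $v$ in this way ends in a minimum cut, and if $g(v)>0$ there are no other runs.

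If $g(v)=0$ then all margins vanish, that is, $w(u,A)=w(u,B)$ for all $u\in U$. The edges to $A\cup B$ therefore cancel in every later comparison. Hence reversing all the decisions of a run from $(A,B)$ gives another run. The two outputs have equal weight by Lemma~\ref{lem:switch}, and one of the two runs places $v$ as in $(X,Y)$. So both outputs are minimum cuts.
\end{proof}

\section{MinCut Under Competitive and Regret Analysis}\label{sec:bounds}
\subsection{Adversarial Order}
Here graphs are simple and unweighted. We merge the two constructions used for Theorem 1 of \cite{BD} into one.

\begin{theorem}\label{thm:comp}
Let $k\ge0$ and $n\ge\max(2,k+1)$. For every deterministic online algorithm, even one that knows $n$ and $k$, there is an $n$-vertex graph $G$ with $opt(G)=k$ and an order on which the algorithm cuts at least $n-3$ edges.
\end{theorem}

\begin{proof}
If $n<k+3$, any graph with $opt(G)=k$ will do, such as $K_{n-1}$ with an added vertex of degree $k$. Otherwise let $H$ be $K_{n-1}$ without an edge $xy$, and add a vertex $z$ with $k$ neighbors in $V(H)\setminus\{x,y\}$. A cut that splits $H$ has at least $n-3$ edges. The only other cut isolates $z$, so $opt(G)=k$.

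Begin with two nonadjacent vertices. Let them be $x,y$ if the algorithm separates them, and $x,z$ if it does not. In neither case can the output isolate $z$, so it splits $H$.
\end{proof}

Thus a $c$-competitive algorithm on $k$-edge-connected graphs has $ck+d\ge n-3$. For $k=0$ this fails when $n$ is large, and for $k\ge1$ it gives $c\ge\frac{n-p}{k}$ with $p=d+3$. Conversely, fix $k,p\ge1$. Isolating $v_1$ needs no knowledge of $n$, and for $n\ge p$ it cuts at most $n-1\le\frac{n-p}{k}\,opt(G)+p-1$ edges. The finitely many graphs with $n<p$ are absorbed in the additive constant. These are the three assertions of Theorem 1 of \cite{BD}.

\subsection{Non-stationary Regret}
Here there are $T\ge2$ rounds with positive weights $w_1,\ldots,w_T$, subject to the budget $\sum_{t=2}^T\|w_t-w_{t-1}\|_1\le V_T$. The algorithm sees all of $w_t$ after playing in round $t$. The budget gives no control over the first round, so we count regret over rounds $2,\ldots,T$. The first round adds a term that does not grow with $T$.

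The following corresponds to Theorems 9 and 10 of \cite{BD}, and its lower bound rescales their two-edge example. Campolongo and Orabona \cite{CO} analyze the same strategy for general losses.

\begin{theorem}
(i) Playing a minimum cut of the previous round has regret at most $V_T$ over rounds $2,\ldots,T$.\\
(ii) On the path with two edges, every randomized algorithm has expected regret at least $V_T/4$ over these rounds, for some sequence within the budget.
\end{theorem}

\begin{proof}
(i) Let $C$ and $C'$ be the edge sets of minimum cuts for $w_{t-1}$ and $w_t$, and let $\Delta=w_t-w_{t-1}$. Since $w_{t-1}(C)\le w_{t-1}(C')$,
$$w_t(C)-w_t(C')\le\Delta(C\setminus C')-\Delta(C'\setminus C)\le\|\Delta\|_1 .$$
Now sum over $t$.

(ii) Let $\epsilon=V_T/(2(T-1))$. Independently in each round, give a uniformly random edge weight $1+\epsilon$ and the other edge weight $1$. Every such sequence is within the budget. The optimum is always $1$, while the cut played contains an edge and so has expected weight at least $1+\epsilon/2$. The expected regret is therefore at least $(T-1)\epsilon/2=V_T/4$, and some fixed sequence attains at least this average.
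\end{proof}

\end{document}
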